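\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\bm{W}}
\newcommand{\Wp}{\bm{W}_{\perp}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}

\title{An Elementary Proof of the Derandomization Lemma:\\ Structure Discovery by Adding Noise to the Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks (NNs) trained with weight decay tend to discard input directions that carry no information about the label. The work of \citet{tpmt} explains this through a \emph{derandomization} lemma: for Gaussian $\vx$, every approximate second-order stationary point of $\E_{\vx}[g_\theta(\W\vx+\vb)]+\lambda\|\W\|_F^2$ has small $\|\W\|_F$. Their proof differentiates under the expectation, applies the multivariate Stein's lemma, and bounds a singular value. We prove the lemma, with the same constants, by comparing two values of the objective. Adding noise to the bias and scaling up the weights give the same expected loss, but the regularizer charges only for the second. The only tools are Taylor's theorem and the fact that a sum of independent Gaussians is Gaussian. The same comparison proves their structure discovery theorem for NNs directly. It needs no derivative of the network, so it also applies to ReLU networks and indicator losses without smoothing.
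\end{abstract}

\section{Introduction}

A basic test case for feature learning in neural networks (NNs) is a \emph{teacher model} whose label depends on a few directions of a Gaussian input. These directions span the \emph{principal subspace}, and one asks whether the first-layer weights of a trained student end up in it. \citet{mousavi} proved that they do for two-layer students trained by stochastic gradient descent with sufficiently strong weight decay.

The starting point for this paper is the work of \citet{tpmt}, who obtained the same structure at any depth and with arbitrarily weak regularization. They train the biases and study approximate \emph{second-order stationary points} ($\rho$-SOSPs, Definition~\ref{def:sosp}). Their main result is a derandomization lemma, on which all of their applications rest. Both papers analyze the gradient through Stein's lemma \citep{stein81}, which brings in second derivatives of the network. These derivatives appear nowhere in the conclusion, so we ask:

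\begin{quote}
\centering\itshape
Can structure discovery be proved without computing a derivative of the network?
\end{quote}

We show that it can, with no loss in the bound.

\paragraph{The role of the bias.}
Let $\vz$ be an independent copy of the input $\vx$. The rest of the network cannot tell whether we added $t\W\vz$ to the bias or multiplied the weights by $\sqrt{1+t^2}$. At an exact SOSP, the first change does not decrease the expected objective to order $t^2$, and the second does not increase it to that order. Yet the second costs exactly $\lambda t^2\|\W\|_F^2$ more than the first. Hence $\W=\bm0$. Keeping track of $\rho$ in this argument gives the full lemma.

\paragraph{Discussion of earlier proofs.}
The only earlier proof of the lemma that we know is the original one \citep[Appendix~B]{tpmt}. It (a) differentiates under the expectation, once in $\W$ and twice in $\vb$, (b) converts the gradient into a matrix product by the multivariate Stein's lemma, and (c) bounds the smallest singular value of one factor. For NNs, it also (d) rewrites the risk in terms of an averaged loss, which must inherit the smoothness assumptions. Our proof has none of these steps. It uses one scalar identity between values of the objective and two Taylor estimates.

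The closest idea is due to \citet[Lemmas~2 and~3]{tct}. For a Johnson--Lindenstrauss (JL) objective with a single variance parameter, they use Gaussian additivity to split off part of the noise, truncate it, and move a good realization into the mean. Taylor's theorem then bounds the variance at a $\rho$-SOSP by $\rho^{O(1)}$ times a polynomial in the problem size. We use the same two ingredients, but we \emph{add} noise and average over it. The gradient and Hessian conditions then act on separate sides of an exact identity, nothing is truncated, and the bound is sharp and dimension-free. Appendix~\ref{app:related} credits the classical background.

\paragraph{Summary of our contributions.}
The objectives under study are
\begin{equation}\label{eq:f}
f(\W,\vb)=\E_{\vx}\left[g_\theta(\W\vx+\vb)\right]+\lambda\|\W\|_F^2,
\qquad \vx\sim\mathcal N(\bm0,\bm I_d),
\end{equation}
with $\W\in\R^{k\times d}$, $\vb\in\R^k$, $g_\theta:\R^k\to\R$ and $\lambda>0$. Our main contribution is a simpler proof of the following result of \citet{tpmt}.

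\paragraph{Informal version of Lemma~\ref{lem:main}.}
If $f$ has a small gradient and little negative curvature at $(\W,\vb)$, relative to $\lambda$, then $\W$ is close to $\bm0$.

\paragraph{Structure discovery in NNs.}
Applying the comparison to the weights orthogonal to the principal subspace gives their Theorem~4.1, and with it their guarantee for perturbed gradient descent (PGD). As a by-product, the structural conclusion extends to non-smooth networks and losses.

\section{Notation and preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. All functions are measurable, and the expectations defining our objectives converge absolutely for all parameter values. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. It is \emph{$K$-Hessian Lipschitz} if its Hessian is $K$-Lipschitz in operator norm.

\begin{definition}[Approximate second-order stationarity]\label{def:sosp}
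Given the Hessian Lipschitz constant $K$ and $\rho\ge0$, a point $\vp$ is a $\rho$-SOSP of a twice differentiable function $f$ if
\[
\|\nabla f(\vp)\|_2\le\rho
\qquad\text{and}\qquad
\nabla^2f(\vp)\succeq-\sqrt{K\rho}\,\bm I .
\]
\end{definition}

Both conditions survive restriction to an affine subspace through $\vp$. We may therefore freeze $\theta$, even when it is trained.

By Taylor's theorem, a $K$-Hessian Lipschitz function differs from its second-order Taylor polynomial by at most $\frac K6\|\vc\|_2^3$ at displacement $\vc$. So at a $\rho$-SOSP $(\W,\vb)$, for all $\vc\in\R^k$,
\begin{equation}\label{eq:taylor}
f(\W,\vb+\vc)\ge f(\W,\vb)+\langle\nabla_{\vb}f(\W,\vb),\vc\rangle-\frac{\sqrt{K\rho}}{2}\|\vc\|_2^2-\frac K6\|\vc\|_2^3 .
\end{equation}
This holds whether $K$ is the constant of $f$ or of $g_\theta$. In the latter case, averaging the expansion of $g_\theta$ over $\vx$ puts $f(\W,\vb+\vc)$ within $\frac K6\|\vc\|_2^3$ of a quadratic in $\vc$, which must be its Taylor polynomial.

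\section{Main contribution: a simpler proof of the derandomization lemma}

The statement below is Lemma~3.1 of \citet{tpmt}, without their $L$-smoothness assumption, which we do not need.

\begin{lemma}[Derandomization Lemma]\label{lem:main}
Let $f$ be as in Equation~\ref{eq:f}, where $g_\theta$ or $f$ is $K$-Hessian Lipschitz. If $\lambda>\sqrt{K\rho}/2$, then every $\rho$-SOSP $(\W,\vb)$ of $f$ satisfies
\[
\|\W\|_F\le\frac{\rho}{2\lambda-\sqrt{K\rho}} .
\]
\end{lemma}

\paragraph{Proof.}
Let $\vz$ be an independent copy of $\vx$, and let $t>0$. Since $\vx+t\vz$ has the law of $\sqrt{1+t^2}\,\vx$, the two terms on the right below differ only in their regularizers:
\begin{equation}\label{eq:identity}
\lambda t^2\|\W\|_F^2=f\big(\sqrt{1+t^2}\,\W,\vb\big)-\E_{\vz}f(\W,\vb+t\W\vz).
\end{equation}
In the first term the weights move by at most $\frac{t^2}{2}\|\W\|_F$. In the second the bias moves by $\vc=t\W\vz$, which has $\E\vc=\bm0$, $\E\|\vc\|_2^2=t^2\|\W\|_F^2$ and $\E\|\vc\|_2^3=\mathcal O(t^3)$. As $t\to0$, the gradient bound and Equation~\ref{eq:taylor} give, respectively,
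\begin{align*}
f\big(\sqrt{1+t^2}\,\W,\vb\big)&\le f(\W,\vb)+\tfrac{t^2}{2}\,\rho\,\|\W\|_F+o(t^2),\\
\E_{\vz}f(\W,\vb+t\W\vz)&\ge f(\W,\vb)-\tfrac{t^2}{2}\sqrt{K\rho}\,\|\W\|_F^2-\mathcal O(t^3).
\end{align*}
Subtract, divide by $t^2/2$, and let $t\to0$ to obtain $2\lambda\|\W\|_F^2\le\rho\|\W\|_F+\sqrt{K\rho}\,\|\W\|_F^2$. This is the claim. \qed

\begin{remark}
The proof includes the case $\rho=0$, where it gives $\W=\bm0$. The bound is also attained. Put $\gamma=\sqrt{K\rho}$ and $g_\theta(\bm u)=-\frac\gamma2\|\bm u\|_2^2$, so that $f=(\lambda-\frac\gamma2)\|\W\|_F^2-\frac\gamma2\|\vb\|_2^2$. Then every point with $\vb=\bm0$ and $\|\W\|_F=\rho/(2\lambda-\gamma)$ is a $\rho$-SOSP.
\end{remark}

\section{Structure discovery in neural networks}

Let $\vx\sim\mathcal N(\bm0,\bm I_d)$, and let the label be $y=h(\bm U\vx;\epsilon)$, where $\bm U$ is a fixed matrix and the noise $\epsilon$ is independent of $\vx$. The principal subspace is the row space of $\bm U$. Write $\vx=\vx_\parallel+\vx_\perp$ for the components in and orthogonal to this subspace, and split $\W=\W_\parallel+\Wp$ row by row. If $g_\theta$ denotes everything after the first affine layer of the student and $\ell$ is the loss, the regularized risk is
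\begin{equation}\label{eq:risk}
R(\W,\vb)=\E\left[\ell\big(y,g_\theta(\W\vx+\vb)\big)\right]+\lambda\|\W\|_F^2 .
\end{equation}

\subsection{The principal subspace via SOSPs}

The next statement is Theorem~4.1 of \citet{tpmt}. As there, $K$ is the Hessian Lipschitz constant of the objective. We need no separate smoothness assumption on $g_\theta$, $\ell$ or $h$.

\begin{theorem}\label{thm:nn}
Fix $\W_\parallel$ and $\theta$, and regard $R$ as a function of $(\Wp,\vb)$. If this function is $K$-Hessian Lipschitz and $\lambda>\sqrt{K\rho}/2$, then each of its $\rho$-SOSPs satisfies
\[
\|\Wp\|_F\le\frac{\rho}{2\lambda-\sqrt{K\rho}} .
\]
By restriction, the same holds when $R$ is regarded as a function of all parameters.
\end{theorem}

\paragraph{Proof.}
Let $\vz\sim\mathcal N(\bm0,\bm I_d)$ be independent of $(\vx,y)$. The vectors $\Wp(\vx+t\vz)$ and $\sqrt{1+t^2}\,\Wp\vx$ have the same law, and each is independent of $(\W_\parallel\vx,y)$. Since $\|\W\|_F^2=\|\W_\parallel\|_F^2+\|\Wp\|_F^2$, we get for every $(\W,\vb)$
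\begin{equation}\label{eq:identity-nn}
\lambda t^2\|\Wp\|_F^2=R\big(\W_\parallel+\sqrt{1+t^2}\,\Wp,\vb\big)-\E_{\vz}R(\W,\vb+t\Wp\vz).
\end{equation}
At a $\rho$-SOSP, the first term is at most $R(\W,\vb)+\frac{t^2}{2}\rho\|\Wp\|_F+o(t^2)$. By Equation~\ref{eq:taylor} for $R$, the expectation is at least $R(\W,\vb)-\frac{t^2}{2}\sqrt{K\rho}\,\|\Wp\|_F^2-\mathcal O(t^3)$. Dividing by $t^2/2$ and letting $t\to0$ gives $(2\lambda-\sqrt{K\rho})\|\Wp\|_F^2\le\rho\|\Wp\|_F$. \qed

\medskip
The passage to an algorithm is the same as in \citet[Theorem~4.2]{tpmt}. It uses Theorem~3 of \citet{jin}, which states the following. Let $F:\R^N\to\R$ be $L$-smooth and $K$-Hessian Lipschitz, let $0<\rho\le L^2/K$ and $\delta\in(0,1)$, and let $D\ge F(\vp_0)-\inf F$. Run PGD (their Algorithm~2) from $\vp_0$ with step size a small absolute constant times $1/L$. With probability at least $1-\delta$, it returns a $\rho$-SOSP within $\mathcal O\big(\frac{LD}{\rho^2}\log^4\frac{NLD}{\rho^2\delta}\big)$ iterations.

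\begin{theorem}\label{thm:pgd}
Given $\varepsilon,\Delta>0$, set $\rho=\varepsilon\Delta/2$ and $\lambda=(\sqrt{K\rho}+\Delta)/2$. Suppose that $R$, as a function of its $N$ trainable parameters (including $\W$ and $\vb$), is $K$-Hessian Lipschitz and $L$-smooth, where we take $L\ge\sqrt{K\rho}$. Suppose also that its initial value is within $D$ of its infimum. Then, with probability at least $1-\delta$, PGD returns a point with $\|\Wp\|_F<\varepsilon$ within
\[
\mathcal O\left(\frac{LD}{\varepsilon^2\Delta^2}\log^4\frac{4NLD}{\varepsilon^2\Delta^2\delta}\right)
\]
iterations.
\end{theorem}

\paragraph{Proof.}
With this probability and within this many iterations, PGD returns a $\rho$-SOSP. There, Theorem~\ref{thm:nn} gives $\|\Wp\|_F\le\rho/\Delta<\varepsilon$. \qed

\subsection{The case of exact ReLU}

\citet{tpmt} handle ReLU by replacing it with a softplus. Equation~\ref{eq:identity-nn} uses only an equality in law, so it holds for ReLU itself. This gives the following extension, which is not needed for any of the results above.

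\begin{theorem}\label{thm:relu}
Let $g_\theta$ and $\ell$ be any measurable functions for which $R$ is finite and bounded below, and let $\lambda>0$.
\begin{enumerate}
\item[(a)] Every local minimum of $R$ has $\Wp=\bm0$.
\item[(b)] If $R$ is twice differentiable at $(\W,\vb)$, with $\|\nabla R\|_2\le\rho$ and $\nabla^2R\succeq-\gamma\bm I$ there for some $0\le\gamma<2\lambda$, then $\|\Wp\|_F\le\rho/(2\lambda-\gamma)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof.} See Appendix~\ref{app:relu}. \qed

\section{Other applications}

Before smoothing, the MAXCUT and JL objectives of \citet[Section~5]{tpmt} have the form of Equation~\ref{eq:f} with a bounded $g_\theta$. For MAXCUT, $g_\theta(\bm u)$ is minus the number of edges cut by the signs of $\bm u$. For JL, it counts the data points whose norm is distorted too much by the matrix with entries $\bm u$, and $\W$ is a diagonal matrix of standard deviations.

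Apply Theorem~\ref{thm:relu}(a) with $\bm U=\bm0$ and $\ell(y,\hat y)=\hat y$. It shows that every local minimum of either unsmoothed objective has $\W=\bm0$, and so describes a deterministic cut or embedding. The diagonal constraint is harmless, because for $\bm U=\bm0$ the proof changes $\W$ only by a positive scalar factor. For JL with one shared variance, this conclusion is due to \citet{tct}. We make no new claim about running time or solution quality for these two problems.

\section{Conclusion}

The derandomization lemma follows, with its sharp constant, from the observation that noise in the bias imitates larger weights at no cost in regularization. The same observation gives structure discovery in NNs, smooth or not. Like the original proof, ours concerns the population risk under Gaussian inputs. For non-smooth networks it describes the landscape only, since the PGD guarantee still requires a smooth objective.

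\appendix

\section{Related work}\label{app:related}

\paragraph{Gaussian smoothing.}
Apart from the regularizer, Equation~\ref{eq:identity} is the classical semigroup property of Gaussian convolution. This property and its infinitesimal form, the heat equation, are standard in smoothing methods for non-convex optimization \citep{iwakiri,starnes}. Weighing a first derivative in the scale against a second derivative in the location is also the idea behind the maximum principle for the heat equation.

\paragraph{Stein's method.}
Expanding an equality in law under a small perturbation is the mechanism of exchangeable pairs \citep{stein86}; see \citet{nz} for a Gaussian version. This explains why the two proofs reach the same constant. The coefficient of $t^2$ in Equation~\ref{eq:identity} is, up to a factor of two, the inner product with $\W$ of the matrix identity that \citet{tpmt} obtain from Stein's lemma. Our argument shows that this single scalar relation suffices, and that it can be read off from values of the objective.

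\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Let $(\W,\vb)$ be the point in question, and put $M=R(\W,\vb)-\inf R<\infty$.

\paragraph{Proof of (a).}
Here we remove noise, as in \citet[Lemma~2]{tct}. Apply Equation~\ref{eq:identity-nn} with $\W'=\W_\parallel+\Wp/\sqrt{1+t^2}$ in place of $\W$:
\[
\frac{\lambda t^2}{1+t^2}\|\Wp\|_F^2=\E_{\vz}\left[R(\W,\vb)-R(\W',\vb+t\W'_\perp\vz)\right].
\]
Choose $r>0$ such that $(\W,\vb)$ minimizes $R$ on the closed ball of radius $2r$ around it. For small $t$ we have $\|\W'-\W\|_F\le r$, so the integrand can be positive only if $t\|\Wp\vz\|_2>r$. By Markov's inequality, this event has probability at most $t^4\,\E\|\Wp\vz\|_2^4/r^4$. The integrand never exceeds $M$, so the right side is at most $\mathcal O(t^4)$. Dividing by $t^2$ and letting $t\to0$ gives $\Wp=\bm0$. \qed

\paragraph{Proof of (b).}
Fix $\eta>0$. Since $R$ is twice differentiable at $(\W,\vb)$, there is an $r>0$ such that
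\[
R(\W,\vb+\vc)\ge R(\W,\vb)+\langle\nabla_{\vb}R(\W,\vb),\vc\rangle-\frac{\gamma+\eta}{2}\|\vc\|_2^2-C\|\vc\|_2^3
\]
for all $\|\vc\|_2\le r$ and all $C\ge0$. Take $C=M/r^3+\rho/r^2$. If $\|\vc\|_2>r$, then $C\|\vc\|_2^3\ge M+\rho\|\vc\|_2$, so the right side is at most $\inf R$. The inequality therefore holds for every $\vc$. Using it in place of Equation~\ref{eq:taylor} in the proof of Theorem~\ref{thm:nn} gives $(2\lambda-\gamma-\eta)\|\Wp\|_F^2\le\rho\|\Wp\|_F$. Now let $\eta\to0$. \qed

\end{document}
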